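\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\col}{\mathrm{col}}
\allowdisplaybreaks

\begin{document}
\title{Compound Secure Groupcast with Many Receivers:\\
The Limits of Linear Keys and\\ a Non-Linear Gain with One Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

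\begin{abstract}
In compound secure groupcast, keys are handed to $K$ receivers in advance so that one public broadcast can later deliver a message to any $N$ of them, while each of the others learns nothing. We study the tradeoff between key storage $\alpha$ and broadcast bandwidth $\beta$, both counted per message bit and with no limit on the message length, and ask whether linear keys suffice.

There are three results. First, linear keys do not suffice. For $N=K-1$ and every $K\geq 4000$, explicit non-linear keys achieve points that no linear keys achieve, over any finite field and with any encoder. The gain that we prove occurs near $\beta=1$ and approaches $0.23\%$ of the storage. A strict gain persists for any fixed number of eavesdroppers, provided that they all collude and $N$ is large enough. Second, as $N=K-1\to\infty$, the region achievable with linear keys converges to $\alpha\geq1$, $\alpha(\beta-1)\geq1$. Third, when both $N$ and $K-N$ tend to infinity and the eavesdroppers do not collude, it converges to $\beta>1$, $(\alpha-1)\beta(\beta-1)\geq1$.
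\end{abstract}

\newpage

\section{Introduction}
Compound secure groupcast, formulated by Sun \cite{Sun_Compound}, is the key design version of secure groupcast \cite{Sun_Shared}. Each of $K$ receivers is given a key. Only afterwards does the transmitter learn which $N$ receivers are qualified. It then broadcasts a signal that reveals a message to each of them and nothing to any one of the other $K-N$ receivers, the eavesdroppers. In cryptography this is known as unconditionally secure one-time broadcast encryption \cite{Fiat_Naor,Blundo_Cresti,BFS}. A scheme has two costs.
\begin{itemize}
\item Key Storage ($\alpha$) - the length of one key divided by the length of the message.
\item Broadcast Bandwidth ($\beta$) - the length of the signal divided by the length of the message.
\end{itemize}

Sun proved that $\beta=1$ requires $\alpha\geq N$, achieved $\beta=\min(N,K-N+1)$ at $\alpha=1$, and found the whole $(\alpha,\beta)$ region for $N\leq2$. The region for $N\geq3$ was left open. Between the extreme points, the classical schemes of Blundo, Frota Mattos and Stinson \cite{BFS} achieve
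\begin{equation}
(\alpha,\beta)=\Big(\frac{N}{N+1-l},\,\frac{N}{l}\Big),\quad l\in[1:N], \label{eq:bfs}
\end{equation}
and for large $N$ these points trace the curve $(\alpha-1)(\beta-1)=1$. All these schemes are linear, and the optimality results of \cite{Sun_Compound} show that in the solved cases nothing else does better. This raises two questions. How far can linear keys go? Can non-linear keys go further?

We answer the first question for two families of large systems, and the second in the affirmative.
\begin{itemize}
\item With one eavesdropper and $N\to\infty$, the optimal tradeoff of linear keys is $\alpha(\beta-1)=1$ for $\alpha\geq1$ (Theorem \ref{thm:one}).
\item With one eavesdropper, non-linear keys achieve, for all $N$ at once, points with $\beta\to1$ and $\alpha(\beta-1)\to0.9976\ldots$ They beat all linear keys whenever $K\geq4000$. A strict gain also holds for any fixed number of colluding eavesdroppers when $N$ is large (Theorem \ref{thm:non}).
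\item With many qualified receivers and many non-colluding eavesdroppers, the optimal tradeoff of linear keys tends to $(\alpha-1)\beta(\beta-1)=1$ (Theorem \ref{thm:many}). Compared with the limit of (\ref{eq:bfs}), the excess storage $\alpha-1$ is divided by $\beta$.
\end{itemize}

The non-linear gain is numerically small, but it changes the nature of the open problem. The capacity region of compound secure groupcast cannot in general be reached by any choice of key subspaces, however they are aligned. We do not determine the capacity region itself, and we do not know whether non-linear keys help against two or more non-colluding eavesdroppers.

{\it Notation: $[a:b]$ is the set of integers from $a$ to $b$. Vectors are columns. A space of linear forms in the key symbols, when it appears inside an entropy, stands for the values of all its forms.}

\section{Problem Statement}\label{sec:model}
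We use the model of \cite{Sun_Compound}. Let $1\leq N\leq K-1$, and let $R=K-N$ be the number of eavesdroppers. Receiver $k$ holds a key $Z_k$ of $L_Z$ symbols from a finite field $\F_p$. The message $W$ is uniform on $\F_p^{L_W}$ and independent of the keys. The designer chooses $p$ and $L_W$, and entropies are taken to base $p$. The transmitter knows the randomness from which the keys were generated. Equivalently, it knows all keys and may use private randomness.

For each qualified set $\cQ\subset[1:K]$ with $|\cQ|=N$, the transmitter sends a signal $X_\cQ$ of $L_X$ symbols such that
\begin{align}
\mbox{[Correctness]}\quad & H(W|X_\cQ,Z_q)=0,\quad \forall q\in\cQ, \label{corr}\\
\mbox{[Security]}\quad & I(W;X_\cQ,Z_e)=0,\quad \forall e\notin\cQ. \label{sec}
\end{align}
A pair $(\alpha,\beta)$ is achievable if some scheme has $L_Z/L_W\leq\alpha$ and $L_X/L_W\leq\beta$. The capacity region $\cC_{N,K}$ is the closure of the set of achievable pairs. All its points have $\alpha\geq1$ and $\beta\geq1$ \cite[Section 3]{Sun_Compound}.

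The keys are {\em linear} if $Z_k={\bf G}_k{\bf s}$ for fixed matrices ${\bf G}_k$ and a uniform vector ${\bf s}$ over $\F_p$. Let $\cL_{N,K}\subseteq\cC_{N,K}$ be the closure of the set of pairs achievable with linear keys, over all fields and all lengths. Only the keys are restricted. The encoder may be non-linear and randomized.

We also consider the {\em colluding} variant, customary in broadcast encryption, in which (\ref{sec}) is replaced by
\begin{equation}
I\big(W;X_\cQ,(Z_e)_{e\notin\cQ}\big)=0. \label{seccol}
\end{equation}
Its regions are written $\cC^\col_{N,K}$ and $\cL^\col_{N,K}$. For $R=1$ the two models are the same.

\section{Results}
We begin with the converse against which non-linear keys will be measured.

\begin{theorem}\label{thm:con}
{\normalfont[Converse for Linear Keys]} Let $R=K-N$. Every $(\alpha,\beta)\in\cL^\col_{N,K}$ satisfies
\begin{equation}
\alpha\Big(\frac KN\beta-1\Big)^R\ \geq\ \prod_{l=0}^{R-1}\Big(1-\frac lK\Big). \label{eq:con}
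\end{equation}
In particular, when $N=K-1$, every $(\alpha,\beta)\in\cL_{N,K}$ satisfies
\begin{equation}
\alpha\Big(\frac KN\beta-1\Big)\geq1. \label{eq:con1}
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:con}. Here is the idea for $R=1$ and large $N$, with $L_W$ as the unit. Suppose that each key fills a fraction $\mu$ of the total key space, and that the keys fill on average at most a fraction $\mu$ of any subspace. A qualified receiver can then use at most a fraction $\mu$ of the signal, so $\beta\geq1/\mu$. The eavesdropper must miss one unit of the key space, so $\alpha\geq\mu/(1-\mu)$. Together these give $\alpha(\beta-1)\geq1$. General linear keys split into layers of this kind. Security constrains the initial layers and correctness constrains the final layers, and these directions are exactly the ones needed to combine the bounds.

\subsection{The Gain of Non-Linear Keys}

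\begin{theorem}\label{thm:non}
{\normalfont[Linear Keys Are Not Optimal]}
\begin{enumerate}
\item For every $R\geq1$ there are a constant $\kappa_R<1$ and a sequence of pairs $(\alpha_n,\beta_n)$, each of which belongs to $\cC^\col_{N,N+R}$ for all $N$, such that
\begin{equation}
\beta_n\to1,\qquad \alpha_n(\beta_n-1)^R\to\kappa_R .
\end{equation}
Consequently, $\cL^\col_{N,N+R}\neq\cC^\col_{N,N+R}$ for all sufficiently large $N$.
\item For $R=1$ one can take $\kappa_1=63\cdot4119/510^2<0.9977$. Moreover,
\begin{equation}
\cL_{K-1,K}\neq\cC_{K-1,K}\quad\mbox{for every }K\geq4000 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:non}. The schemes are binary, with zero error and zero leakage. They consist of many independent copies of a small unit, which we now describe for $R=1$.

\begin{example}\label{ex:non}
The $64$ points of the plane $\F_8^2$ serve as addresses. A unit has a secret uniform {\em pointer} $y\in\F_8^2$ and $n$ random {\em tables} $F_1,\ldots,F_n:\F_8^2\to\F_2$ of even weight. In each unit, a receiver has one of $n+9$ public types.
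\begin{itemize}
\item Local type $j\in[1:n]$. It stores all tables, but with the bit $F_j(y)$ flipped, and it does not know $y$.
\item Global type $D$, one of the $9$ directions of the plane. It stores $y$, and the entries of all tables at the other $7$ points of the line $y+D$.
\end{itemize}
The transmitter extracts a one-time pad according to the type of the eavesdropper. Against local type $j$ the pad is the $6$ bit syndrome $\sum_aF_j(a)\,a$, which the unknown flip hides perfectly. Against global type $D$ the pad consists of the $56n$ entries off the line $y+D$, and this line is announced in a $3$ bit header. A qualified receiver misses the following numbers of pad bits.
\begin{center}\normalfont
\begin{tabular}{l|cc|cccc}
 & & & \multicolumn{4}{c}{bits missed by a qualified receiver of type}\\
eavesdropper & pad & header & local $j$ & local $j'\neq j$ & global $D$ & global $D'\neq D$\\ \hline
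local $j$ & $6$ & $0$ & $6$ & $0$ & $6$ & $6$\\
global $D$ & $56n$ & $3$ & $0$ & $0$ & $56n$ & $49n$
\end{tabular}
\end{center}
Let the types be uniform and independent, and let $n$ be large. An average unit then costs about $63n$ key bits and gives about $510$ pad bits. It has about $4092/n$ missed bits and $27/n$ header bits. An erasure code takes care of the missed bits, so
\begin{equation}
\alpha\approx\frac{63n}{510},\qquad\beta-1\approx\frac{4119}{510\,n},\qquad\alpha(\beta-1)\approx\frac{259497}{260100}<1 .
\end{equation}
The gain comes from the two zeros in the last row. A local receiver has $6$ bits of uncertainty, yet a header of $3$ bits leaves it certain about seven eighths of the table. Its only error sits at the one address that all the global receivers' lines pass through.
\end{example}

\begin{remark}\label{rem:half}
For $R=1$ and $\beta\to1$, no keys can save more than half of the storage. Section \ref{sec:half} shows that a pair that lies in $\cC_{N,N+1}$ for all $N$ has $\alpha(\beta-1)\geq\frac12-(\beta-1)$. So the best possible constant $\kappa_1$ lies between $0.5$ and $0.9977$.
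\end{remark}

\subsection{Linear Keys with One Eavesdropper}
The bound (\ref{eq:con1}) is tight in the limit.

\begin{theorem}\label{thm:one}
{\normalfont[Linear Region when $N=K-1\to\infty$]} The set
\begin{equation}
\{(\alpha,\beta):\ \alpha\geq1,\ \alpha(\beta-1)\geq1\}
\end{equation}
is contained in $\cL_{N,N+1}$ for every $N$. Any pair outside this set lies outside $\cL_{N,N+1}$ for all sufficiently large $N$.
\end{theorem}

The converse follows from (\ref{eq:con1}) and $\alpha\geq1$. Achievability is proved in Section \ref{sec:ach}. It combines the null space precoding that gives the point $(1,2)$ in \cite{Sun_Compound} with the key assignment described next.

\subsection{Linear Keys with Many Eavesdroppers}

\begin{theorem}\label{thm:many}
{\normalfont[Linear Region when $N,K-N\to\infty$, No Collusion]} The set
\begin{equation}
\{(\alpha,\beta):\ \beta>1,\ (\alpha-1)\beta(\beta-1)\geq1\} \label{eq:many}
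\end{equation}
is contained in $\cL_{N,K}$ for all $N$ and $K$. Any pair outside this set lies outside $\cL_{N,K}$ whenever $\min(N,K-N)$ is sufficiently large.
\end{theorem}

Achievability is proved in Section \ref{sec:ach} and the converse in Section \ref{sec:many}. The converse uses the same layers as Theorem \ref{thm:con}, together with the fact that a random sample of the receivers sees almost the same layers as the whole population. The scheme is illustrated below.

\begin{example}\label{ex:many}
We achieve $(\alpha,\beta)=(3/2,2)$, where the limit of (\ref{eq:bfs}) gives $(2,2)$. Suppose first that the qualified set is known in advance. Take six uniform symbols and set
\begin{align*}
X&=(s_1,\ s_2,\ s_3+W_1,\ s_4+W_2),\\
Z_q&=(s_1+s_3,\ s_2+s_4,\ s_5+s_6)\quad\mbox{for qualified receivers},\\
Z_e&=(s_1+s_2,\ s_3+s_5,\ s_4+s_6)\quad\mbox{for eavesdroppers}.
\end{align*}
This is correct and secure. Both kinds of key have the same form, namely the sums along a perfect matching. So we can take the Cartesian product of one copy of $[1:6]$ for every possible qualified set, place a symbol at each point, and give each receiver the product of its matchings. The result is again a perfect matching. Once $\cQ$ is known, the transmitter treats each symbol according to its coordinate indexed by $\cQ$. All lengths grow by the same factor, so serving every $\cQ$ costs nothing in $\alpha$ or $\beta$.
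\end{example}

\section{Related Work}\label{sec:prior}
Broadcast encryption was formalized by Fiat and Naor \cite{Fiat_Naor}, and entropy bounds on its keys were given by Blundo and Cresti \cite{Blundo_Cresti}. The storage and bandwidth tradeoff was studied in \cite{BFS}, with further constructions in \cite{GMP,Watanabe}. With $R$ colluders and large $N$, the schemes of \cite{BFS} give $\alpha=(\beta/(\beta-1))^R$. Hence (\ref{eq:con}) is tight for every $R$ when $N\to\infty$ and then $\beta\to1$. Luby and Staddon \cite{Luby_Staddon} proved tradeoff bounds in a combinatorial model in which receivers hold subsets of a common pool of keys. Sun \cite{Sun_Linear} noted that the compound tradeoff is open and that all known schemes are linear, and analyzed generic linear keys. Sending key material in the clear to help the qualified receivers, as in Example \ref{ex:many}, appears there. Padding an erasure coded message, as in Example \ref{ex:non}, is also a standard device.

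A compound scheme is a protocol for conditional disclosure of secrets in which only one party knows the secret. Applebaum and Arkis \cite{AA} showed that long secrets can be disclosed with a total of $4$ bits per secret bit, which is the value of $\alpha+\beta$ at the point $(2,2)$. Linear converses for particular predicates appear in \cite{Li_Sun}. Non-linear protocols are known to beat linear ones for one bit secrets \cite{LVW}, but that comparison does not allow the linear protocol to amortize over long secrets. Separations that do allow this are known for specially designed networks \cite{DFZ}. We are not aware of an earlier one for the symmetric problem considered here. Exact repair of distributed storage offers a contrast. Its linear converse for $k=d=n-1$ \cite{Prakash} rests on a rank bound similar in spirit to (\ref{eq:con1}), and Tian \cite{Tian} recently extended that converse to non-linear codes. Theorem \ref{thm:non} shows that (\ref{eq:con1}) has no such extension.

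Several tools come from elsewhere. The layers of Lemma \ref{lem:hn} are the Harder--Narasimhan filtration of a family of subspaces \cite{HN,FW}, which was applied to linear codes in \cite{Randriam}. Inequality (\ref{eq:bl}) is a form of the discrete Brascamp--Lieb inequality \cite{CDKSY,BCDZ}. The recursion in its proof is modeled on Sturm's inductive mean \cite{Sturm}. Controlling a Hamming syndrome by one flipped bit is the matrix embedding of steganography \cite{Crandall}, and the use of one pointer for many tables is related to Sidki's weak commutativity groups \cite{Sidki}. The proofs below do not rely on these works.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:con}}\label{sec:con}
\subsubsection{Three Lemmas on Linear Keys}
Fix a scheme with linear keys and consider receivers $1$ to $M$, where $M\leq K$. Let $\cZ_k$ be the row space of ${\bf G}_k$, and let $\cV=\cZ_1+\cdots+\cZ_M$. The entropy of a subspace of $\cV$ is its dimension.

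\begin{lemma}\label{lem:hn}
There are subspaces $0=\cV_0\subsetneq\cdots\subsetneq\cV_r=\cV$ and numbers $1\geq\mu_1>\cdots>\mu_r>0$ with the following properties. Put $n_i=\dim(\cV_i/\cV_{i-1})$ and $\cA_{k,i}=\cV_{i-1}+(\cZ_k\cap\cV_i)$. Whenever $\cV_{i-1}\subseteq\cY\subseteq\cV_i$,
\begin{equation}
\frac1M\sum_{k=1}^M\dim\big((\cY\cap\cA_{k,i})/\cV_{i-1}\big)\leq\mu_i\dim(\cY/\cV_{i-1}), \label{eq:ss}
\end{equation}
with equality for $\cY=\cV_i$. Moreover, $\sum_i\mu_in_i\leq L_Z$.
\end{lemma}

{\it Proof:} Let $z(\cY)=\frac1M\sum_k\dim(\cY\cap\cZ_k)$. Given $\cV_{i-1}\neq\cV$, let $\mu_i$ be the maximum of
\begin{equation*}
\frac{z(\cY)-z(\cV_{i-1})}{\dim\cY-\dim\cV_{i-1}}
\end{equation*}
over $\cV_{i-1}\subsetneq\cY\subseteq\cV$, and let $\cV_i$ be a maximizer of largest dimension. Clearly $\mu_1\leq1$. If $\mu_{i+1}\geq\mu_i$, then $\cV_{i+1}$ would have been a larger maximizer at step $i$. If $\mu_r=0$, then every $\cZ_k$ would lie in $\cV_{r-1}$. Both are impossible.

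By the modular law, $\cY\cap\cA_{k,i}=\cV_{i-1}+(\cY\cap\cZ_k)$. So the left side of (\ref{eq:ss}) equals $z(\cY)-z(\cV_{i-1})$, and (\ref{eq:ss}) follows from the definition of $\mu_i$. Finally, $\sum_i\mu_in_i=z(\cV)\leq L_Z$. \hfill\QED

\medskip
Call a function $g$ on the subspaces of a vector space {\em admissible} if $g(0)=0$ and
\begin{align}
&0\leq g(\cB')-g(\cB)\leq\dim\cB'-\dim\cB&&\mbox{for }\cB\subseteq\cB', \label{eq:ad1}\\
&g(\cB)+g(\cB')\leq g(\cB+\cB')+g(\cB\cap\cB')&&\mbox{for all }\cB,\cB'. \label{eq:ad2}
\end{align}
For any random variable $Y$, the function
\begin{equation}
g(\cB/\cV_{i-1})=I(Y;\cB|\cV_{i-1})=\dim(\cB/\cV_{i-1})-H(\cB|\cV_{i-1},Y) \label{eq:g}
\end{equation}
is admissible on $\cV_i/\cV_{i-1}$, because dimension is modular and entropy is submodular.

\begin{lemma}\label{lem:sample}
Let $\cA$ be a random subspace of an $n$ dimensional space $\cD$. Suppose that $\E\dim(\cY\cap\cA)\leq\mu\dim\cY$ for every subspace $\cY$, with equality for $\cY=\cD$. Let $\cA_1,\ldots,\cA_m$ be independent copies of $\cA$. Then there is a function $\Delta\geq0$ of these copies, with $\E\Delta\leq\mu n/m$, such that for all admissible $g$ and all $\eta>0$ simultaneously,
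\begin{equation}
\frac1m\sum_{s=1}^mg(\cA_s)\leq(\mu+\eta)\,g(\cD)+\frac{\Delta}{4\eta}. \label{eq:sample}
\end{equation}
In particular, every fixed admissible $g$ satisfies
\begin{equation}
\E\,g(\cA)\leq\mu\,g(\cD). \label{eq:bl}
\end{equation}
\end{lemma}

{\it Proof:} Put $\cF_s^0=\cD$ for all $s$. For $l\geq1$ put $\cF_0^l=0$ and
\begin{equation*}
\cF_s^l=\cF_{s-1}^l+(\cF_{s-1}^{l-1}\cap\cA_s).
\end{equation*}
By induction on $s$, the space $\cF_s^l$ decreases with $l$ and vanishes for $l>s$. Applying (\ref{eq:ad2}) to the two summands gives
\begin{equation}
g(\cF_s^l)-g(\cF_{s-1}^l)\geq g(\cF_{s-1}^{l-1}\cap\cA_s)-g(\cF_{s-1}^l\cap\cA_s), \label{eq:step}
\end{equation}
with equality when $g=\dim$. For $l\in[0:m]$ let $g_l=g(\cF_m^l)-g(\cF_m^{l+1})$ and $f_l=\dim\cF_m^l-\dim\cF_m^{l+1}$. Then $0\leq g_l\leq f_l$ by (\ref{eq:ad1}), while $\sum_lg_l=g(\cD)$ and $\sum_lf_l=n$. Summing (\ref{eq:step}) over $l\geq1$ and over $s$ yields $\sum_sg(\cA_s)\leq\sum_ll\,g_l$. Since $x-\eta\leq x^2/(4\eta)$ for all real $x$,
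\begin{equation*}
\frac1m\sum_sg(\cA_s)-(\mu+\eta)g(\cD)\leq\sum_l\Big(\frac lm-\mu-\eta\Big)g_l\leq\frac{\Delta}{4\eta},
\qquad\Delta\triangleq\sum_l\Big(\frac lm-\mu\Big)^2f_l .
\end{equation*}

To bound $\E\Delta$, take $g=\dim$ in (\ref{eq:step}). Summing as before shows that $\sum_{l\geq1}\dim\cF_s^l=\dim\cA_1+\cdots+\dim\cA_s$, which has mean $s\mu n$. In particular, $\E\sum_ll f_l=m\mu n$. Multiplying (\ref{eq:step}) by $l-1$ before summing gives
\begin{equation*}
\sum_l\binom l2f_l=\sum_{l\geq1}(l-1)\dim\cF_m^l=\sum_{s=1}^m\sum_{l\geq1}\dim(\cF_{s-1}^l\cap\cA_s).
\end{equation*}
As $\cA_s$ is independent of $\cF^l_{s-1}$, the mean of this sum is at most $\sum_s\mu\cdot(s-1)\mu n=\binom m2\mu^2n$. Therefore
\begin{equation*}
\E\Delta\leq\frac{m(m-1)\mu^2n+m\mu n}{m^2}-\mu^2n\leq\frac{\mu n}m .
\end{equation*}
For (\ref{eq:bl}), take expectations in (\ref{eq:sample}) with $\eta=m^{-1/2}$ and let $m\to\infty$. \hfill\QED

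\medskip
By (\ref{eq:ss}), Lemma \ref{lem:sample} applies in layer $i$ with $\cD=\cV_i/\cV_{i-1}$, $\mu=\mu_i$ and $\cA=\cA_{k,i}/\cV_{i-1}$, where $k$ is uniform on $[1:M]$. Now take a qualified set $\cQ$ that meets $[1:M]$, write $X=X_\cQ$, and define
\begin{equation}
u_i=I(X,W;\cV_i|\cV_{i-1}),\qquad t_i=I(X;\cV_i|\cV_{i-1}),\qquad w_i=u_i-t_i=I(W;\cV_i|\cV_{i-1},X).
\end{equation}
Then $0\leq t_i\leq u_i\leq n_i$. The message is independent of $X$, is independent of $\cV$, and is determined by the two together. Hence
\begin{equation}
\sum_iw_i=I(W;\cV|X)=L_W,\qquad\sum_iu_i=I(X;\cV|W)\leq L_X. \label{eq:sums}
\end{equation}

\begin{lemma}\label{lem:two}
Let $j\in[1:r]$. For every qualified receiver $q\in[1:M]$,
\begin{equation}
\sum_{i\geq j}w_i\leq\sum_{i\geq j}I(X,W;\cA_{q,i}|\cV_{i-1}). \label{eq:suffix}
\end{equation}
For every non-empty $\cE\subseteq[1:M]$ with $I(W;X,(Z_e)_{e\in\cE})=0$,
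\begin{equation}
\sum_{i\leq j}w_i\leq\sum_{i\leq j}H\Big(\cV_i\,\Big|\,\sum_{e\in\cE}\cA_{e,i},\,X\Big). \label{eq:prefix}
\end{equation}
\end{lemma}

{\it Proof:} By correctness,
\begin{align*}
\sum_{i\geq j}w_i=H(W|X,\cV_{j-1})&=I(W;\cZ_q|X,\cV_{j-1})\\
&\leq H(\cZ_q|\cV_{j-1})-H(\cZ_q|\cV_{j-1},X,W).
\end{align*}
The first term equals $\sum_{i\geq j}\dim(\cA_{q,i}/\cV_{i-1})$. Expand the second by the chain rule along the spaces $\cZ_q\cap\cV_i$, and condition its $i$-th term on all of $\cV_{i-1}$. This shows that it is at least $\sum_{i\geq j}H(\cA_{q,i}|\cV_{i-1},X,W)$, which proves (\ref{eq:suffix}).

Next let $\cY=\sum_{e\in\cE}(\cZ_e\cap\cV_j)$. Then $\cY\subseteq\cV_j$ and $I(W;\cY|X)=0$, so
\begin{equation*}
\sum_{i\leq j}w_i=I(W;\cV_j|X)=I(W;\cV_j|X,\cY)\leq\sum_{i\leq j}H(\cV_i|\cV_{i-1},\cY,X).
\end{equation*}
For $i\leq j$, the space $\cV_{i-1}+\cY$ contains $\cA_{e,i}$ for every $e\in\cE$. This proves (\ref{eq:prefix}). \hfill\QED

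\medskip
We will combine these inequalities through summation by parts, in the following form. If $\sum_{i\leq j}x_i\geq-\epsilon$ for all $j$ and $a_1\geq\cdots\geq a_r\geq0$, then $\sum_ia_ix_i\geq-a_1\epsilon$. Likewise, if $\sum_{i\geq j}x_i\geq-\epsilon$ for all $j$ and $0\leq b_1\leq\cdots\leq b_r$, then $\sum_ib_ix_i\geq-b_r\epsilon$.

\subsubsection{Proof of (\ref{eq:con})}
Take $M=K$, and let a bar denote the average over all qualified sets. For a fixed $\cQ$, sum (\ref{eq:suffix}) over $q\in\cQ$. Extend the sum on the right to all $K$ receivers, and apply (\ref{eq:bl}) to the function (\ref{eq:g}) with $Y=(X,W)$. After averaging over $\cQ$ we get
\begin{equation}
\sum_{i\geq j}\bar w_i\leq\frac KN\sum_{i\geq j}\mu_i\bar u_i. \label{eq:c1}
\end{equation}

By (\ref{eq:ss}), adding $\cA_{k,i}$ with uniform $k$ to a space between $\cV_{i-1}$ and $\cV_i$ multiplies its codimension in $\cV_i$ by at most $1-\mu_i$ on average. So for independent uniform $e_1,\ldots,e_R$, the codimension of $\sum_l\cA_{e_l,i}$ in $\cV_i$ has mean at most $(1-\mu_i)^Rn_i$. The $e_l$ are distinct with probability $\theta=\prod_{l=0}^{R-1}(1-l/K)$, and then they form a uniform set of eavesdroppers. Each entropy in (\ref{eq:prefix}) is at most the corresponding codimension. Therefore
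\begin{equation}
\theta\sum_{i\leq j}\bar w_i\leq\sum_{i\leq j}(1-\mu_i)^Rn_i. \label{eq:s1}
\end{equation}

If $\mu_1=1$, then (\ref{eq:s1}) gives $\bar w_1=0$, and we omit the index $i=1$ from now on. Sum (\ref{eq:c1}) by parts with the increasing weights $1/\mu_i$, and (\ref{eq:s1}) with the decreasing weights $\mu_i/(1-\mu_i)^R$. Using (\ref{eq:sums}), $\sum_i\mu_in_i\leq L_Z$ and $\mu_i\geq\mu_i^R$, we obtain
\begin{equation*}
\frac KNL_X-L_W\geq\sum_i\bar w_i\Big(\frac1{\mu_i}-1\Big),\qquad
L_Z\geq\theta\sum_i\bar w_i\Big(\frac1{\mu_i}-1\Big)^{-R}.
\end{equation*}
The weights $\bar w_i/L_W$ sum to one, and $x^{-R}$ is convex and decreasing for $x>0$. Jensen's inequality gives (\ref{eq:con}) for every scheme, and hence on the closure. \hfill\QED

\subsection{Proof of Theorem \ref{thm:non}}\label{sec:non}
\subsubsection{One Unit}
Fix integers $d>h\geq1$, $\gamma\geq1$ and $n\geq1$, and put $T=2^d-1$. Fix a family of subspaces of $\F_2^d$ of codimension $h$ such that every non-zero vector lies in the same fraction of them. The family of all such subspaces is one choice. This fraction is necessarily
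\begin{equation*}
\rho=(2^{d-h}-1)/T\leq2^{-h}.
\end{equation*}

A unit consists of a uniform pointer $y\in\F_2^d$ and tables $F_1,\ldots,F_n:\F_2^d\to\F_2$, each uniform among the functions of even weight. All of these are independent. Let ${\bf 1}_y$ be the indicator function of $y$. The key of a receiver depends on its public type.
\begin{itemize}
\item {\em Local type $j\in[1:n]$.} The key consists of $F_j+{\bf 1}_y$ and all $F_{j'}$ with $j'\neq j$. The parities are known, so it takes $nT$ bits.
\item {\em Global type $D$}, a member of the family. The key consists of $y$ and the bits $F_j(y+v)$ for all $j$ and all $v\in D\setminus\{0\}$. It takes $d+n\rho T$ bits.
\end{itemize}
The types of the $R$ eavesdroppers determine a pad and a header, as follows.

{\it Case 1: all eavesdroppers have the same local type $j$.} The pad is $\sigma(F_j)$, where $\sigma(F)=\sum_aF(a)\,a\in\F_2^d$, and there is no header. The eavesdroppers hold one and the same key. It is independent of $y$, because $F_j+{\bf 1}_y$ is uniform among the functions of odd weight for every $y$. Since $\sigma(F_j)=\sigma(F_j+{\bf 1}_y)+y$, the pad is uniform given this key. A qualified receiver of local type $j'\neq j$ knows the pad. For the other types we regard all $d$ bits as erased.

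{\it Case 2: all eavesdroppers are global, of types $D_1,\ldots,D_R$.} The header names the cosets $y+D_l$, using $Rh$ bits. The pad lists, in lexicographic order of $(j,a)$, the bits $F_j(a)$ for which $a$ lies in none of these cosets. Its length does not depend on $y$. Given $y$, the bits $F_j(a)$ with $a\neq y$ are independent and uniform. So the pad is uniform given the eavesdroppers' keys, and the header is a function of those keys. A local qualified receiver finds the addresses from the header and knows the whole pad, because its flipped address $y$ lies in the cosets. A qualified receiver of global type $D$ knows the bits with $a-y\in D$. The other bits are erased, in positions that it knows.

In all remaining cases the pad and the header are empty. The number of erased bits depends only on the types. Their positions depend only on the types too, unless the qualified receiver and all eavesdroppers are global, in which case they also depend on $y$.

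\subsubsection{The Scheme}
Let $G=n+\gamma$. Give each local type probability $1/G$, and spread the remaining probability $\gamma/G$ evenly over the global types. Take $B$ independent units. Assign the types deterministically, so that every vector of $K$ types occurs in a fraction of the units exactly equal to its product probability. This is possible for infinitely many $B$. Define
\begin{equation}
\nu=\gamma(1-\rho),\qquad P=d+T\nu^R,\qquad E=d(1+\gamma)+T\nu^{R+1}.
\end{equation}
For a fixed $v\neq0$, a type is global with $v\notin D$ with probability $\nu/G$. It follows that for every $\cQ$ and every $q\in\cQ$,
\begin{itemize}
\item the pads of all units have $BnP/G^R$ bits in total, and the headers have $BRh\gamma^R/G^R$ bits;
\item exactly $BnE/G^{R+1}$ pad bits are erased for Receiver $q$;
\item the erased positions are determined by $q$ and by $Bd\gamma^{R+1}/G^{R+1}$ pointer bits.
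\end{itemize}

Fix $\cQ$ and let $J=B(nE+d\gamma^{R+1})/G^{R+1}+\lceil\log_2N\rceil$. Fewer than $2^J$ non-zero binary vectors are supported inside some possible erasure pattern of some qualified receiver. A uniformly random matrix with $J$ rows annihilates each of them with probability $2^{-J}$. Hence there is a binary linear code, as long as the total pad and of codimension $J$, that corrects all these patterns.

The transmitter encodes $W$ with this code, adds the pad, and sends the sum together with the headers. Each qualified receiver removes the pad where it knows it, and decodes without error. The units are independent, so the total pad is uniform given the headers and all eavesdroppers' keys. Thus (\ref{seccol}) holds.

Multiply the lengths of the message, the signal and the key by $G^{R+1}/B$, and let $B\to\infty$. They tend to
\begin{equation}
\ell_W=nGP-nE-d\gamma^{R+1},\quad
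\ell_X=G(nP+Rh\gamma^R),\quad
\ell_Z=G^R\big(n^2T+\gamma(d+n\rho T)\big). \label{eq:ell}
\end{equation}
For large $n$ we have $\ell_W>0$. Then $(\alpha_n,\beta_n)=(\ell_Z/\ell_W,\ell_X/\ell_W)$ belongs to $\cC^\col_{N,N+R}$ for every $N$. As $n\to\infty$,
\begin{equation*}
\ell_W\sim n^2P,\qquad\ell_X-\ell_W\sim n(E+Rh\gamma^R),\qquad\ell_Z\sim n^{R+2}T .
\end{equation*}
So $\beta_n\to1$, and $\alpha_n(\beta_n-1)^R$ tends to
\begin{equation}
\kappa=\frac{T(E+Rh\gamma^R)^R}{P^{R+1}}=\frac{(1+\tau\xi)^R}{(1+\xi)^{R+1}},
\quad\mbox{where }\ \xi=\frac d{T\nu^R},\quad\tau=\frac{1+\gamma+Rh\gamma^R/d}{\nu}. \label{eq:kappa}
\end{equation}

\subsubsection{Parameters for Any $R$}
Choose $h$ with $2^h\geq2(R+1)$, and set $\gamma=4R$ and $d=Rh\gamma^R$. The numerator of $\tau$ is then $4R+2$, and
\begin{equation*}
\nu\geq4R\Big(1-\frac1{2(R+1)}\Big)=\frac{R(4R+2)}{R+1}.
\end{equation*}
So $\tau\leq(R+1)/R$. Bernoulli's inequality gives $1+\tau\xi<(1+\xi)^{(R+1)/R}$, that is, $\kappa<1$.

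Fix $n$ with $\alpha_n(\beta_n-1)^R<1$. As $N\to\infty$ with $R$ fixed, both $K/N$ and the right side of (\ref{eq:con}) tend to $1$. Hence $(\alpha_n,\beta_n)$ violates (\ref{eq:con}) for all large $N$. This proves part 1.

\subsubsection{Parameters for $R=1$}
Take $d=6$, $h=3$ and $\gamma=9$. Use the family of the nine lines through the origin of $\F_8^2\cong\F_2^6$. Then $T=63$, $\rho=1/9$, $\nu=8$, $P=510$ and $E=4092$, so (\ref{eq:kappa}) gives $\kappa=63\cdot4119/510^2$. The lengths (\ref{eq:ell}) become
\begin{equation*}
\ell_W=510n^2+498n-486,\quad\ell_X-\ell_W=4119n+729,\quad\ell_Z=(n+9)(63n^2+63n+54).
\end{equation*}
Therefore
\begin{equation*}
\ell_W^2-\ell_Z(\ell_X-\ell_W)=603n^4-2132937n^3-3264885n^2-2938599n-118098 .
\end{equation*}
For $n\geq3600$ the first two terms add up to at least $37863n^3$, which exceeds the rest. So $\alpha_n(\beta_n-1)<1$ for these $n$.

Now let $K\geq4000$ and $n=K-9$, so that there are exactly $K$ types. Change the scheme by using only the $K!$ assignments in which all receivers have different types, each equally often. Each receiver still has a uniform type, so the lengths of the key, the pad and the headers are unchanged. Each ordered pair of distinct types now has frequency $1/(KN)$.

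Multiply all lengths by $KN/B$. The key and the signal then have lengths $\frac NK\ell_Z$ and $\frac NK\ell_X$, and the pad has length $510nN$. Pairs of equal types accounted for $510n$ of the $4092n$ erased bits, and they no longer occur. The pointer bits that determine the pattern number at most $486$. So the same code construction supports, as $B\to\infty$, a message of length
\begin{equation*}
510nN-(4092n-510n)-486=\ell_W .
\end{equation*}
Thus $(\alpha,\beta)=\frac NK(\alpha_n,\beta_n)$ belongs to $\cC_{K-1,K}$. It has $\alpha(\frac KN\beta-1)=\frac NK\alpha_n(\beta_n-1)<1$, which violates (\ref{eq:con1}). This proves part 2. \hfill\QED

\subsection{Achievability Proofs of Theorems \ref{thm:one} and \ref{thm:many}}\label{sec:ach}
Both schemes rest on the product construction of Example \ref{ex:many}.

\begin{lemma}\label{lem:prod}
Let a finite set $\Omega_0$ have two partitions into blocks of size $b$, called in-blocks and out-blocks. Then there are a finite set $\Omega$, a partition of $\Omega$ for each receiver, and a map $\pi_\cQ:\Omega\to\Omega_0$ with fibers of equal size for each $\cQ$, such that $\pi_\cQ$ maps every block of Receiver $k$ bijectively onto an in-block if $k\in\cQ$, and onto an out-block if $k\notin\cQ$.
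\end{lemma}

{\it Proof:} Choose permutations $\sigma_{\rm in}$ and $\sigma_{\rm out}$ of $\Omega_0$ whose cycles are the in-blocks and the out-blocks. Let $\Omega$ be the product of one copy of $\Omega_0$ for each $\cQ$, with projections $\pi_\cQ$. Let $\sigma_k$ act on coordinate $\cQ$ as $\sigma_{\rm in}$ if $k\in\cQ$, and as $\sigma_{\rm out}$ otherwise. Every coordinate has period exactly $b$, so the cycles of $\sigma_k$ are the required blocks. \hfill\QED

\medskip
Fix integers $1\leq a<b$, and let ${\bf s}$ be uniform on $\F_p^\Omega$. Each receiver stores $a$ linear combinations of the $b$ symbols in each of its blocks, so $L_Z=\frac ab|\Omega|$. We will color $\Omega_0$ white, gray and black. Once $\cQ$ is known, $\omega\in\Omega$ takes the color of $\pi_\cQ(\omega)$. This preserves the proportions of the colors.

\subsubsection{Many Eavesdroppers}
Let $\Omega_0$ have $b(b-a)^2$ white, $ab(b-a)$ gray and $a^2b$ black elements, partitioned as follows.
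\begin{itemize}
\item In-blocks: $b(b-a)$ blocks with $b-a$ white and $a$ gray elements, and $a^2$ black blocks.
\item Out-blocks: $(b-a)^2$ white blocks, and $ab$ blocks with $b-a$ gray and $a$ black elements.
\end{itemize}
All keys use an $a\times b$ Vandermonde matrix over a field with $p\geq b$, in which any $a$ columns are independent. The message has one symbol $W_\omega$ for each gray $\omega$. The transmitter sends $s_\omega$ for each white $\omega$, and $s_\omega+W_\omega$ for each gray $\omega$.

A qualified receiver knows the white symbols of each of its mixed blocks. It solves for the $a$ gray symbols and so recovers $W$. For an eavesdropper, different blocks involve independent symbols, and its white blocks do not involve $W$. In each of its mixed blocks, the $b-a$ gray symbols and the $a$ key symbols determine the block. Hence they are independent and uniform, and the gray symbols form a perfect pad. Counting gives
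\begin{equation*}
L_W:L_X:L_Z=ab(b-a):b^2(b-a):a(b^2-ab+a^2).
\end{equation*}
So $\beta=b/a$ and $\alpha=1+\frac{a^2}{b(b-a)}=1+\frac1{\beta(\beta-1)}$. These points are dense on the boundary of (\ref{eq:many}). \hfill\QED

\subsubsection{One Eavesdropper}
Assume that $2a\geq b$. Let $\Omega_0$ have $(b-a)^2$ white, $a(b-a)$ gray and $b(2a-b)$ black elements, $ab$ in all, partitioned as follows.
\begin{itemize}
\item In-blocks: $b-a$ blocks with $b-a$ white and $a$ gray elements, and $2a-b$ black blocks.
\item Out-blocks: $a$ blocks with $b-a$ gray elements and $a$ other elements.
\end{itemize}
Every block of every receiver gets its own $a\times b$ matrix of indeterminates. This defines the key matrices ${\bf G}_k$.

Let $e$ be the eavesdropper and let $U\subseteq\Omega$ be the set of white and gray elements, so that $|U|=\frac{b-a}a|\Omega|$. For $q\neq e$ the set $U$ is a union of blocks of Receiver $q$. Let ${\bf G}_{q,U}$ consist of the $\frac{b-a}b|\Omega|$ rows of ${\bf G}_q$ that belong to these blocks. Stacking ${\bf G}_e$ on ${\bf G}_{q,U}$ gives a square matrix. It becomes a permutation matrix if we let ${\bf G}_{q,U}$ select the gray symbols and ${\bf G}_e$ select the others. So its determinant is a non-zero polynomial. Over a large enough field we can choose values that make all these $K(K-1)$ matrices invertible.

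The kernel of ${\bf G}_e$ then has dimension $L_W=\frac{b-a}b|\Omega|$. Identify $W$ with a vector ${\bf c}$ in this kernel, and send the restriction of ${\bf s}+{\bf c}$ to $U$. The signal and $Z_e={\bf G}_e({\bf s}+{\bf c})$ are functions of ${\bf s}+{\bf c}$, which is independent of $W$. Receiver $q$ computes ${\bf G}_{q,U}{\bf c}$ from the signal and its key. Together with ${\bf G}_e{\bf c}=0$ this determines ${\bf c}$. We have achieved $\alpha=a/(b-a)$ and $\beta=b/a=1+1/\alpha$, for every rational $\alpha\geq1$. \hfill\QED

\subsection{Converse Proof of Theorem \ref{thm:many}}\label{sec:many}
Apply the lemmas of Section \ref{sec:con} with $M=\min(N,K-N)$, and let $m=\lfloor\sqrt M\rfloor$. Draw $q_1,\ldots,q_m$ independently and uniformly from $[1:M]$. Since $m\leq N\leq K-M$, there is a qualified set $\cQ$ with $\cQ\cap[1:M]=\{q_1,\ldots,q_m\}$. A bar now denotes the expectation over this draw.

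Average (\ref{eq:suffix}) over $q_1,\ldots,q_m$ and apply (\ref{eq:sample}) in each layer. The signal depends on the draw, which is allowed because (\ref{eq:sample}) holds for all admissible functions at once. The expected error terms add up to at most $\eta L_X+L_Z/(4\eta m)$. With the best $\eta$ we get
\begin{equation}
\sum_{i\geq j}(\mu_i\bar u_i-\bar w_i)\geq-\sqrt{L_ZL_X/m}. \label{eq:c2}
\end{equation}
Next, for fixed $\cQ$ and any $k\in[1:M]$,
\begin{equation*}
H(\cV_i|\cA_{k,i},X)=n_i-t_i-\dim(\cA_{k,i}/\cV_{i-1})+I(X;\cA_{k,i}|\cV_{i-1}).
\end{equation*}
By (\ref{eq:bl}), the average of this non-negative quantity over $k$ is at most $(1-\mu_i)(n_i-t_i)$. At least $M-m$ of these receivers are eavesdroppers, and (\ref{eq:prefix}) holds for each of them with $\cE=\{k\}$. Hence
\begin{equation}
\sum_{i\leq j}\big((1-\mu_i)(n_i-\bar t_i)-\bar w_i\big)\geq-\frac mML_W. \label{eq:s2}
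\end{equation}

Let $\phi(x)=1+\frac1{x(x-1)}$ for $x>1$. This function is convex and decreasing. Fix $\lambda>0$ and put
\begin{equation*}
c=\min_{x>1}\big(\phi(x)+\lambda x\big),\qquad
a_i=\min\Big(\frac{\mu_i}{1-\mu_i},\,c+1\Big),\qquad
b_i=\min\Big(1+\frac\lambda{\mu_i},\,c+1\Big),
\end{equation*}
where $1/0=\infty$. Since $\bar w_i=\bar u_i-\bar t_i$, we have the identity
\begin{align}
\mu_in_i+\lambda\bar u_i-c\,\bar w_i
={}&a_i\big((1-\mu_i)(n_i-\bar t_i)-\bar w_i\big)+b_i(\mu_i\bar u_i-\bar w_i)\notag\\
&+\big(\mu_i-a_i(1-\mu_i)\big)(n_i-\bar t_i)+(\mu_i+\lambda-b_i\mu_i)\,\bar u_i\notag\\
&+(a_i+b_i-\mu_i-c)\,\bar w_i. \label{eq:id}
\end{align}
Both terms on the second line are non-negative by the choice of $a_i$ and $b_i$. The third line is non-negative as well. This is clear if $a_i$ or $b_i$ equals $c+1$, and otherwise $a_i+b_i-\mu_i=\phi(1/\mu_i)+\lambda/\mu_i\geq c$.

Sum (\ref{eq:id}) over $i$. The $a_i$ are non-increasing and the $b_i$ are non-decreasing, so we may sum the first line by parts using (\ref{eq:s2}) and (\ref{eq:c2}). After dividing by $L_W$, we find that every $(\alpha,\beta)\in\cL_{N,K}$ satisfies
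\begin{equation}
\alpha+\lambda\beta\geq c-(c+1)\Big(\frac mM+\sqrt{\frac{\alpha\beta}m}\Big). \label{eq:final}
\end{equation}

Let $(\alpha,\beta)$ lie outside (\ref{eq:many}). Then there is $x>1$ with $x\geq\beta$ and $\phi(x)>\alpha$. For $\lambda=-\phi'(x)$ we have $c=\phi(x)+\lambda x>\alpha+\lambda\beta$. The error term in (\ref{eq:final}) vanishes as $M\to\infty$, so $(\alpha,\beta)\notin\cL_{N,K}$ for all large $M$. \hfill\QED

\subsection{Proof of Remark \ref{rem:half}}\label{sec:half}
We add error terms to the argument given for $\beta=1$ in \cite{Sun_Compound}. Let $K=N+1$ and allow arbitrary keys. Let $X_i$ be the signal that excludes Receiver $i$, and take these signals conditionally independent given $W$ and the keys. Put $\delta=L_X-L_W$. For $q\neq i$, correctness gives $H(X_i|W,Z_q)\leq\delta$. Security and correctness give
\begin{equation*}
H(X_i|W,Z_i)=H(X_i|Z_i)\geq I(X_i;W|Z_i,Z_q)=L_W .
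\end{equation*}
So for every $m\leq N$,
\begin{align*}
L_Z+m\delta\geq H(X_1,\ldots,X_m|W)
&\geq\sum_{i=1}^m\Big(H(X_i|W,Z_i)-\sum_{l<i}H(X_l|W,Z_i)\Big)\\
&\geq mL_W-\binom m2\delta ,
\end{align*}
where the first step uses the key $Z_K$. Thus $\alpha\geq m-\binom{m+1}2(\beta-1)$. If this holds for all $m$, then $\beta>1$. For $\beta\leq2$, the choice $m=\lfloor1/(\beta-1)\rfloor$ gives $\alpha\geq(m-1)/2\geq\frac1{2(\beta-1)}-1$, as claimed. For $\beta>2$ the claim is trivial. \hfill\QED

\section{Conclusion}
We have found the limiting storage and bandwidth tradeoff of linear keys for compound secure groupcast with many qualified receivers. It is $\alpha(\beta-1)=1$, $\alpha\geq1$, with one eavesdropper, and $(\alpha-1)\beta(\beta-1)=1$ with many non-colluding eavesdroppers. The first curve is not the information theoretic limit. Keys built from a shared secret pointer go below it near $\beta=1$. The same keys beat linear keys against any fixed number of colluding eavesdroppers when $N$ is large.

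Several questions remain. With one eavesdropper, the best constant $\kappa_1$ is only known to lie between $0.5$ and $0.9977$, and the threshold $K\geq4000$ has not been optimized. With many non-colluding eavesdroppers, we do not know whether the second curve is optimal among all keys. Finally, our schemes as presented use messages whose length grows at least exponentially with $K$, and it would be useful to know how short the messages can be made.

\end{document}
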